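# Two Clusterings Suffice: Beneficial Questions in Entity Resolution with Crowd Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Given noisy YES/NO answers about pairs of records, we want to know which further questions are worth asking. The main theorem of Verroios and Garcia-Molina bounds from below the value of a question between two clusters of a Maximum Likelihood clustering. We prove it at full strength with one chain of inequalities, using no lemmas and no case analysis. The same argument gives the exact value of every question and recovers the first two corollaries of the theorem. The third corollary, as we read it, fails on three records, and we prove two corrected forms.

## I. INTRODUCTION

Entity resolution groups records by the entity they describe. When the evidence comes from people who are paid per answer and sometimes err, questions must be chosen with care. Verroios and Garcia-Molina [1] score a question by the expected posterior probability of the Maximum Likelihood (ML) clustering once the reply is known. Their Theorem 1 guarantees a high score when the question connects two clusters that the evidence only weakly separates.

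The score involves two NP-hard maximizations, one for each reply. A lower bound, however, requires solving neither. We name one clustering for each reply and never ask whether it is the best one.

This paper contains:

- A self-contained proof of Theorem 1 of [1], whose inequality we obtain without its threshold hypothesis (Section III-A).
- An exact formula for the score, which shows that both the bound and the threshold are sharp (Section III-B).
- One construction that proves Corollaries 1 and 2 of [1] and repairs Corollary 3 (Section III-C and the Appendix).

The claim of simplicity has a limit. Reference [1] defers all proofs to a technical report that we could not obtain, and we know of no other proof. We therefore cannot certify that our proof is strictly simpler than the one in that report, which may use the same argument. Our two clusterings already appear in a worked example in [1], where they are identified as the ML clusterings after each reply. Our simplification over that reasoning is to drop this identification, which is unnecessary and does not hold in general.

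### A. Running Example

We borrow the example of [1], with records $a,b,c,d$. Pairs $ab$ and $cd$ have YES answers of accuracy $0.8$. Pair $bd$ has a YES, and pairs $ad$ and $bc$ have NOs, each of accuracy $0.6$. The ML clustering is $\{a,b\},\{c,d\}$. Merging its clusters multiplies the likelihood by

$$\frac{0.6\cdot 0.4^2}{0.4\cdot 0.6^2}=\frac23 .$$

Suppose we ask a human of accuracy $0.8$ about $ac$, and decide beforehand to merge on YES and to change nothing on NO. This rule finds the true clustering with $0.8\,(1+\frac23)=\frac43$ times the probability we had before asking. The best rule does at least as well.

## II. PRELIMINARIES

### A. Model

The model is that of [1]. A *clustering* is a partition of a finite set of records. It *joins* two records if they share a cluster, and *separates* them otherwise.

The evidence $E$ is a finite list of YES/NO answers about pairs of distinct records. A clustering *agrees* with a YES if it joins the pair, and with a NO if it separates the pair. Given the true clustering, each answer $e$ is independently correct with probability $p_e\in[\frac12,1]$. A new human answer is correct with probability $p\in[\frac12,1]$, written $p^H$ in [1].

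### B. Maximum Likelihood Clustering

The likelihood of a clustering $C$ is

$$L(C)=P(E\mid C)=\prod_{e\text{ agrees with }C}p_e\prod_{e\text{ disagrees with }C}(1-p_e).\tag{1}$$

Let $M=\mathcal{ML}(E)=\max_C L(C)$. An *ML clustering* is one that attains this maximum. The model conditions on $E$, so $E$ has positive probability and $M>0$.

### C. Next Single Question

Let $y_{ij}$ and $n_{ij}$ denote a new YES and a new NO about records $i\ne j$. The score of the question $q_{ij}$ is

$$\alpha(ij)=\mathcal{ML}(E\wedge n_{ij})+\mathcal{ML}(E\wedge y_{ij}).\tag{2}$$

The question is *beneficial* if $\alpha(ij)>M$, and *optimal* if $\alpha(ij)=2pM$.

## III. THEORETICAL RESULTS

Section III-A contains the entire proof of the main theorem. Section III-B shows that the theorem is sharp. Section III-C gives guarantees that can be evaluated without knowing an ML clustering.

### A. The Main Theorem

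**DEFINITION 1 ($\lambda$-balance [1]).** Let $Y$ and $N$ be the YES and NO answers between two clusters of an ML clustering. The balance between these clusters is

$$\lambda=\frac{\prod_{e\in Y}p_e\,\prod_{e\in N}(1-p_e)}{\prod_{e\in Y}(1-p_e)\,\prod_{e\in N}p_e}.\tag{3}$$

The denominator is a subproduct of (1) for the ML clustering, so it is positive.

(The formulas for $\lambda$ and $\rho$ are corrupted in our copy of [1], and we have restored them from context. Formula (3) is the ratio used there to compute $\alpha(ac)\approx1.33M$. It equals $1$ when no answers connect the clusters, as [1] requires.)

**THEOREM 1 ([1]).** *Let $i$ and $j$ lie in two different clusters of an ML clustering, with balance $\lambda$ between them. Then*

$$\alpha(ij)\ge(1+\lambda)\,p\,M .$$

*In particular, $q_{ij}$ is beneficial if $\lambda>(1-p)/p$.*

*Proof.* Let $C$ be the ML clustering, and let $D$ be $C$ with the two clusters merged. In (1), merging replaces the denominator of (3) by its numerator and changes no other factor, so $L(D)=\lambda M$. Since $C$ agrees with $n_{ij}$ and $D$ agrees with $y_{ij}$,

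$$\alpha(ij)\ \ge\ P(E\wedge n_{ij}\mid C)+P(E\wedge y_{ij}\mid D)\ =\ pM+p\lambda M .$$

The right side exceeds $M$ when $p\lambda>1-p$. ∎

### B. The Exact Score

Let $J$ be the largest likelihood of a clustering that joins $i$ and $j$, and let $K$ be the largest likelihood of one that separates them. Thus $M=\max\{J,K\}$.

**THEOREM 2.** *For every question, $\alpha(ij)=\max\{M,\ p(J+K)\}$.*

*Proof.* Splitting each maximum in (2) by whether $i$ and $j$ are joined gives

$$\begin{aligned}\alpha(ij)&=\max\{(1-p)J,\ pK\}+\max\{pJ,\ (1-p)K\}\\&=\max\{J,\ K,\ p(J+K),\ (1-p)(J+K)\}.\end{aligned}$$

The last entry can be dropped because $p\ge\frac12$. ∎

In particular, $M\le\alpha(ij)\le2pM$, which is Lemma 1 of [1].

To see that Theorem 1 is sharp, fix $\lambda\in[0,1]$ and take two records with a single NO of accuracy $1/(1+\lambda)$. The two singletons form an ML clustering with balance $\lambda$, and $K=M$, $J=\lambda M$. Hence $\alpha(ij)=\max\{1,(1+\lambda)p\}\,M$. Above the threshold the bound is attained. At or below the threshold the question is not beneficial.

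### C. The Corollaries

Let $S$ and $T$ be disjoint nonempty sets of records. Now let $Y$ and $N$ be the YES and NO answers between $S$ and $T$. Let $X$ be the YES answers with exactly one record in $S\cup T$; in [1] this set is $Y_1\cup Y_2$. For a set $A$ of answers, put

$$r(A)=\prod_{e\in A}\frac{1-p_e}{p_e}.$$

Each factor lies in $[0,1]$, and $r(\emptyset)=1$. We read the $\rho$-ratio of [1] as

$$\rho=r(X)\min\{r(Y),r(N)\}.$$

**THEOREM 3.**

*(a) For every $i\in S$ and $j\in T$, $\ \alpha(ij)\ge\bigl(1+r(X)\,r(Y)\,r(N)\bigr)\,pM$.*

*(b) For some $i\in S$ and $j\in T$, $\ \alpha(ij)\ge(1+\rho)\,pM$.*

The proof again exhibits two clusterings, and is given in the Appendix.

**COROLLARY 1 (Corollaries 1 and 2 of [1]).** *The question $q_{ij}$ is optimal in each of these cases:*

1. *$i$ and $j$ lie in different connected components of the graph of all answers.*
2. *$i$ and $j$ lie in different connected components of the graph of YES answers, and no NO answer connects these two components.*

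*Proof.* Take the two components as $S$ and $T$. Then $X=Y=N=\emptyset$, so Theorem 3(a) gives $\alpha(ij)\ge2pM$. Theorem 2 gives the reverse inequality. ∎

Corollary 3 of [1] asserts that if $\rho>(1-p)/p$, then *every* question between $S$ and $T$ is beneficial and satisfies the bound in (b). With $\rho$ as above, this is false. Take three records, with a YES on $ik$ and NOs on $ij$ and $jk$, all of accuracy $0.6$.

| Clustering | Joins $i,j$ | Likelihood |
|---|---|---|
| $\{i,k\},\{j\}$ | no | $0.216$ |
| $\{i\},\{j\},\{k\}$ | no | $0.144$ |
| $\{i\},\{j,k\}$ | no | $0.096$ |
| $\{i,j\},\{k\}$ | yes | $0.096$ |
| $\{i,j,k\}$ | yes | $0.096$ |

Let $S=\{i\}$, $T=\{j,k\}$ and $p=\frac23$. Then $\rho=\frac23>\frac12=(1-p)/p$. Yet Theorem 2 gives

$$\alpha(ij)=\max\{0.216,\ \tfrac23(0.096+0.216)\}=0.216=M,$$

so $q_{ij}$ is not beneficial.

Theorem 3 offers two repairs: replace the minimum by a product, or replace "every pair" by "some pair". When $Y$ or $N$ is empty, the minimum equals the product and the original statement holds. Theorem 1 is unaffected.

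## IV. RELATED WORK

The model, the score, Theorem 1 and the statements in Corollary 1 are due to Verroios and Garcia-Molina [1], as is the comparison of an ML clustering with its merged version. Yalavarthi, Ke and Khan [2] propose a different criterion for choosing questions. They observe that the $\rho$-ratio uses only the positive or only the negative edges between the two sets. Our counterexample exploits that feature.

Bounding the value of an observation by the value of a fixed decision rule is standard in decision theory; see Howard [3] for the value of information. The quantities $J$ and $K$ are max-marginals, which Kohli and Torr [4] use to measure the uncertainty of an optimal labeling.

ML clustering is a weighted form of correlation clustering [5]. The construction in the Appendix is a variant of the cut and join mappings that Lange, Andres and Swoboda [6] use to prove partial optimality for that problem. None of our proofs relies on a result from these papers.

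## V. CONCLUSION

The main theorem of [1] follows from evaluating one rule: keep the clustering on NO, and merge the two clusters on YES. There is no need to know which clustering is most likely after the reply. A different choice of second clustering yields the first two corollaries and corrected forms of the third.

## APPENDIX: PROOF OF THEOREM 3

Fix an ML clustering $C$ and records $i\in S$, $j\in T$. Let $U$ be the intersection of $S$ with the cluster of $i$, and let $V$ be the intersection of $T$ with the cluster of $j$. Form $D$ by removing $U$ and $V$ from their clusters, discarding any empty cluster, and then adding

- $U$ and $V$ as two new clusters, if $C$ joins $i$ and $j$;
- $U\cup V$ as one new cluster, if $C$ separates $i$ and $j$.

Let $B$ be the set of answers that agree with $C$ but not with $D$. In passing from $C$ to $D$, the factor in (1) of each $e\in B$ changes from $p_e$ to $1-p_e$. No other factor decreases, because all accuracies are at least $\frac12$. Hence $L(D)\ge r(B)M$. One of $C,D$ agrees with $y_{ij}$ and the other with $n_{ij}$, so by (2),

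$$\alpha(ij)\ge pL(C)+pL(D)\ge(1+r(B))\,pM.\tag{4}$$

*(a)* A YES in $B$ concerns a pair joined by $C$ and separated by $D$, so one of its records lies in $U\cup V$. Suppose that record is in $U$; the case of $V$ is symmetric. The other record lies in the $C$-cluster of $i$ but not in $U$, and hence outside $S$. The answer therefore belongs to $X\cup Y$.

A NO in $B$ concerns a pair separated by $C$ and joined by $D$. Such a pair has one record in $U$ and one in $V$, so the answer belongs to $N$.

Thus $B\subseteq X\cup Y\cup N$, which gives $r(B)\ge r(X)\,r(Y)\,r(N)$. Apply (4).

*(b)* If some cluster of $C$ meets both $S$ and $T$, choose $i$ and $j$ in that cluster. Then $D$ refines $C$, so $B$ contains no NO, and $B\subseteq X\cup Y$. Otherwise every answer in $Y$ disagrees with $C$, so $B\subseteq X\cup N$ for any choice of $i$ and $j$. In both cases $r(B)\ge\rho$. Apply (4). ∎
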